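# Feasible interior point algorithms for nonlinear semidefinite programming with iteration bounds logarithmic in the matrix size

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of linear systems needed to solve a nonlinear semidefinite program with $n$ variables and an $m\times m$ constraint, when the functions are evaluated only at strictly feasible points. The first derivatives are assumed bounded and Lipschitz on the feasible set. For fixed problem constants, our bounds do not depend on $n$ and grow at most logarithmically with $m$. In the nonconvex case we keep the two linear systems of Aroztegui, Herskovits, Roche and Bazán and introduce a new multiplier, which commutes with the constraint matrix. If the objective is bounded below and a uniform Robinson condition holds, the resulting feasible descent method reaches an $\varepsilon$-Karush-Kuhn-Tucker point in $O(\varepsilon^{-2}\log m)$ iterations. For convex problems with a bounded feasible set and a known strictly feasible point, an accelerated method attains accuracy $\varepsilon$ with $O(k\log k)$ linear systems, where $k=(\varepsilon^{-1}\log m)^{2/3}$. To our knowledge, this bound is new even for linear semidefinite programs.

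**Keywords** nonlinear semidefinite programming, feasible directions, interior point methods, iteration complexity.

## 1 Introduction

This paper studies the number of linear systems required to solve

$$\min_x f(x)\quad\text{s.t. } x\in\mathbb R^n \text{ and } G(x)\preccurlyeq 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are continuously differentiable. We write $\Omega=\{x:G(x)\preccurlyeq0\}$ and $\Omega^\circ=\{x:G(x)\prec0\}$.

In structural design, $m$ grows with the number of degrees of freedom and of loading cases, and the mechanical model may be meaningless outside $\Omega^\circ$. For such problems Aroztegui, Herskovits, Roche and Bazán [3] extended the feasible direction algorithm of Herskovits [10] to (1). Whereas sequential methods such as [6] solve a semidefinite subproblem at each iteration, their method solves only two linear systems with a common matrix. Its convergence theorem requires nondegeneracy and a multiplier that commutes with $G(x)$. It gives no rate, and the limiting multiplier may be indefinite. The authors observe iteration counts comparable to the size of the problem. We ask whether a method of this kind can attain the best possible rate with an iteration count that is essentially independent of the size.

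Barrier methods do not give such a bound. In the linear case, path following takes $O(\sqrt m\log(1/\varepsilon))$ Newton steps [19], and the parameter of weighted barriers [22] also grows with the size. For a nonconvex objective over a convex set with a barrier of parameter $\nu$, Dvurechensky and Staudigl [8] obtain $O(\nu^2\varepsilon^{-2})$ iterations. Using second derivatives, Hinder and Ye [11] obtain the exponent $7/4$ for scalar nonconvex constraints, with complementarity measured separately for each constraint. Arahata, Okuno and Takeda [2] give bounds for the barrier subproblems of (1).

Smoothing gives a logarithmic dependence on $m$, with a slower rate. For eigenvalue minimization, Nesterov [18] needs $O(\varepsilon^{-1}\sqrt{\log m})$ gradient steps. For nonconvex min-max problems, accelerated smoothing needs about $\varepsilon^{-5/2}$ steps when the stationarity and complementarity tolerances are both $\varepsilon$, and about $\varepsilon^{-3}$ when the second is $\varepsilon^2$, see [12], [7]. The closest feasible method for (1) is that of Xu, Pong and Sze [25], which takes first order steps on a smoothed constraint.

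For diagonal matrices, Newton steps are known to improve on smoothing. Carmon et al. [5] minimize a maximum of affine functions with about $\varepsilon^{-2/3}$ linear systems. Semenov, Jaggi and Doikov [21] treat the soft maximum of a nonlinear map under a rank condition. Both use the fact that the Hessian of the soft maximum varies by a bounded factor on small balls. This property fails for matrices, see Remark 1.

In this paper we prove the following results, for problems whose first derivatives are bounded and Lipschitz on $\Omega$. All function evaluations take place in $\Omega^\circ$.

1. We use the systems of [3] with a multiplier proportional to $-G(x)\exp(G(x)/\mu)$, and with new rules for combining the two directions and for the line search. If $f$ is bounded below and a uniform Robinson condition holds, this gives a descent method that finds an $\varepsilon$-Karush-Kuhn-Tucker (KKT) point in $O(\varepsilon^{-2}\log m)$ iterations (Theorem 1). Nondegeneracy is not needed. Among size-independent bounds for methods using first derivatives, the exponent 2 is optimal even without constraints [4].
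2. Convex problems with a bounded feasible set and a known strictly feasible point are solved with $O(k\log k)$ linear systems, where $k=(\varepsilon^{-1}\log m)^{2/3}$ (Theorem 2). This extends the exponent of [5] to nonlinear matrix inequalities.

The hidden factors depend only on the problem constants defined in sections 3 and 5, with matrices measured in the spectral norm. We count linear systems in exact arithmetic. Each one also requires a spectral decomposition, and its cost grows with $n$ and $m$.

Section 2 contains the matrix estimates. The first algorithm is described in section 3 and analyzed in section 4. Section 5 treats the convex case. Applications are given in section 6, and conclusions in section 7.

## 2 Notation and basic concepts

### 2.1 Notation

We denote by $\|\cdot\|$ the Euclidean norm of a vector and the spectral norm of a matrix, and by $\|\cdot\|_F$ the Frobenius norm. We put $\langle A,E\rangle=\operatorname{tr}(AE)$ for $A,E\in\mathbb S^m$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The derivative of $G$ in the direction $d$ is $DG(x)d$, and $DG(x)^*$ is the adjoint map. Throughout,

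$$\ell=3+\ln m .$$

From here on, $O(\cdot)$ hides only absolute constants.

For $\mu>0$, the matrix Kreisselmeier-Steinhauser function [13], [18] and its gradient are

$$h(A)=\mu\ln\operatorname{tr}\exp(A/\mu),\qquad P(A)=\frac{\exp(A/\mu)}{\operatorname{tr}\exp(A/\mu)} .$$

The function $h$ is convex and analytic. It is nondecreasing in $A$ for the order $\preccurlyeq$, nondecreasing in $\mu$, and satisfies $h(A+cI)=h(A)+c$. If $p_i$ are the eigenvalues of $P(A)$, those of $A$ are $h(A)+\mu\ln p_i$. Hence

$$\lambda_{\max}(A)\le h(A)\le\lambda_{\max}(A)+\mu\ln m,\qquad \langle P(A),-A\rangle\le -h(A)+\mu\ln m. \tag{2}$$

### 2.2 Definitions

**Definition 1** A point $x\in\Omega$ is an $(\varepsilon,\delta)$-KKT point, with multiplier $\widehat\Lambda\succcurlyeq0$, if

$$\|\nabla f(x)+DG(x)^*\widehat\Lambda\|\le\varepsilon,\qquad \langle\widehat\Lambda,-G(x)\rangle\le\delta .$$

When $\delta=\varepsilon$ we call it an $\varepsilon$-KKT point. It is an $(\varepsilon,\delta)$-Fritz John point if these inequalities hold with $\nabla f(x)$ replaced by $\alpha\nabla f(x)$, where $\alpha\ge0$ and $\alpha+\operatorname{tr}\widehat\Lambda=1$.

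**Definition 2** A $C^3$ function $\Phi:\mathbb R^n\to\mathbb R$ with positive definite Hessian is self-concordant if $|D^3\Phi(u)[d,d,d]|\le2(D^2\Phi(u)[d,d])^{3/2}$ for all $u,d$. Its Newton decrement is $\nu(u)=(\nabla\Phi(u)^\top\nabla^2\Phi(u)^{-1}\nabla\Phi(u))^{1/2}$.

If $\nu(u)<1$, such a function has a minimizer $u^*$. Denoting by $u^+$ the Newton iterate from $u$, we have [17, section 4.1]

$$\nu(u^+)\le\Big(\frac{\nu(u)}{1-\nu(u)}\Big)^2,\qquad \|\nabla^2\Phi(u)^{1/2}(u-u^*)\|\le\frac{\nu(u)}{1-\nu(u)} . \tag{3}$$

### 2.3 Some technical results

The first lemma concerns $h$ along a line. An inequality of the form (5) follows from Stahl's theorem [23], and one is used by Li and Cevher [14]. We include an elementary proof.

**Lemma 1** *Let $A,E\in\mathbb S^m$ and $\varphi(t)=h(A+tE)$. In an orthonormal eigenbasis of $A$, write $P=P(A)=\operatorname{diag}(p_i)$ and $\pi_{ij}=\int_0^1p_i^ap_j^{1-a}\,da$. Then*

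$$\varphi''(0)\le\frac1\mu\sum_{i,j}\pi_{ij}E_{ij}^2\le\frac{\|E\|^2}{\mu}, \tag{4}$$

$$|\varphi'''(t)|\le\frac{3\|E\|}{\mu}\,\varphi''(t)\quad\text{for all } t. \tag{5}$$

*Proof* By scaling and translation we may take $\mu=1$, $t=0$ and $\exp A=P$. Let $Z(t)=\operatorname{tr}\exp(A+tE)$. Duhamel's formula gives

$$Z''(0)=\int_0^1q(a)\,da,\qquad q(a)=\|P^{a/2}EP^{(1-a)/2}\|_F^2 .$$

Since $\varphi''(0)=Z''(0)-Z'(0)^2$ and $\pi_{ij}\le(p_i+p_j)/2$, we obtain (4).

For (5), replace $E$ by $E-\langle P,E\rangle I$. This changes $\varphi$ by a linear function and at most doubles $\|E\|$. Now $Z'(0)=0$, so $\varphi''(0)=Z''(0)$ and

$$\varphi'''(0)=Z'''(0)=2\iint\operatorname{tr}(EP^aEP^bEP^c)\,da\,dc,$$

where $a,b,c\ge0$ and $a+b+c=1$. By cyclic symmetry, the integral is three times the integral over the region where $b$ is largest. There $a,c\le1/2$, and the integrand equals

$$\operatorname{tr}\big(E\,(P^aEP^{1/2-a})(P^{1/2-c}EP^c)\big).$$

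Its absolute value is at most $\|E\|\sqrt{q(2a)q(2c)}$. Therefore

$$|\varphi'''(0)|\le6\|E\|\Big(\int_0^{1/2}\sqrt{q(2a)}\,da\Big)^2\le\frac32\|E\|\,\varphi''(0).$$

Returning to the original $E$ gives (5). □

**Remark 1** Inequality (5) does not make the Hessian stable. Take $\mu=1$ and $A=\begin{bmatrix}a&b\\ b&-a\end{bmatrix}$, so that $h(A)=\ln(2\cosh\sqrt{a^2+b^2})$. As $a\to\infty$, the derivative $\partial^2h/\partial a^2$ is of order $e^{-2a}$ for $b=0$, and of order $a^{-3}$ for each fixed $b\ne0$.

In the next two lemmas, $S\succcurlyeq\mu I$ and $P=P(-S)$. In a basis where $S=\operatorname{diag}(s_i)$ and $P=\operatorname{diag}(p_i)$, define the positive definite operator $\mathcal Q$ on $\mathbb S^m$ by

$$(\mathcal QE)_{ij}=\frac{c_{ij}}\mu E_{ij},\qquad c_{ij}=\frac{p_is_i+p_js_j}{s_i+s_j}. \tag{6}$$

Since $c_{ij}\le p_i+p_j$,

$$\langle E,\mathcal QE\rangle\le\frac2\mu\operatorname{tr}(PE^2)\le\frac2\mu\|E\|^2. \tag{7}$$

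Lemma 2 shows that $\mathcal Q$ dominates the curvature of $h$. Lemma 3 shows that $P+\mathcal QE$ nevertheless stays close to the positive semidefinite cone.

**Lemma 2** *If $\|E\|\le\mu/3$, then*

$$h(-S+E)\le h(-S)+\langle P,E\rangle+\tfrac32\langle E,\mathcal QE\rangle .$$

*Proof* Suppose $s_i<s_j$ and put $u=(s_j-s_i)/\mu$. Using $\tanh(u/2)\le u/2$ and then $s_i\ge\mu$,

$$\pi_{ij}=p_i\frac{1-e^{-u}}u\le\frac{2p_i}{2+u}\le\frac{2p_is_i}{s_i+s_j}\le2c_{ij}.$$

If $s_i=s_j$, then $\pi_{ij}=c_{ij}$. For $\varphi(t)=h(-S+tE)$ and $t\ge0$, Lemma 1 thus gives $\varphi''(t)\le e^t\varphi''(0)\le2e^t\langle E,\mathcal QE\rangle$. The result follows from Taylor's formula and $\int_0^1(1-t)e^t\,dt<3/4$. □

**Lemma 3** *Let $\|E\|\le\mu/2$, let $X\in\mathbb S^m$ solve $XP+PX=\mathcal QE$, and put*

$$\widehat P(E)=(I+X)P(I+X)\succcurlyeq0 .$$

*Then $\widehat P(E)=P+\mathcal QE+Y$ with $Y\succcurlyeq0$, and*

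$$\operatorname{tr}Y\le\frac{\langle E,\mathcal QE\rangle}{2\mu},\qquad \operatorname{tr}\widehat P(E)\ge\frac14,\qquad \langle\widehat P(E),S\rangle\le\frac94\langle P,S\rangle .$$

*Proof* We have $Y=XPX$ and $X_{ij}=c_{ij}E_{ij}/(\mu(p_i+p_j))$. From $c_{ij}\le p_i+p_j$ and (7),

$$\operatorname{tr}Y=\frac12\sum_{i,j}(p_i+p_j)X_{ij}^2\le\frac{\langle E,\mathcal QE\rangle}{2\mu}\le\frac14 .$$

Hence $\|(I+X)P^{1/2}\|_F\ge1-\|XP^{1/2}\|_F\ge1/2$, which is the second inequality.

For the third, use $p_is_j+p_js_i\le(p_i+p_j)(s_i+s_j)$ and $c_{ij}(s_i+s_j)=p_is_i+p_js_j$. These give

$$\langle Y,S\rangle=\frac12\sum_{i,j}(p_is_j+p_js_i)X_{ij}^2\le\frac1{2\mu^2}\sum_{i,j}(p_is_i+p_js_j)E_{ij}^2=\frac{\operatorname{tr}(PSE^2)}{\mu^2}\le\frac{\langle P,S\rangle}4 .$$

By the triangle inequality, $\|S^{1/2}(I+X)P^{1/2}\|_F\le\frac32\langle P,S\rangle^{1/2}$. □

## 3 Description of the algorithm

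**Assumption 1** A point $x^0\in\Omega^\circ$ is known, and $f^*=\inf_\Omega f$ is finite. We put $\Delta=f(x^0)-f^*$.

**Assumption 2** There are $M,L>0$ such that $\|\nabla f(x)\|\le M$ and $\|DG(x)d\|\le M\|d\|$ for all $x\in\Omega$ and $d\in\mathbb R^n$. Whenever the segment $[x,y]$ lies in $\Omega$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|DG(x)d-DG(y)d\|\le L\|x-y\|\,\|d\| .$$

In particular, $\|DG(x)^*Y\|\le M\operatorname{tr}Y$ for $x\in\Omega$ and $Y\succcurlyeq0$.

**Assumption 3** There are $R,\tau>0$ such that, for each $x\in\Omega$ with $f(x)\le f(x^0)$, some $u$ with $\|u\|\le R$ satisfies $G(x)+DG(x)u\preccurlyeq-\tau I$. We put $\chi=1+MR/\tau$.

If this level set is compact, Assumption 3 follows by a finite covering from Robinson's condition, which asks only for $G(x)+DG(x)u\prec0$ at each point.

Given $x\in\Omega^\circ$, a matrix $B\succ0$ and a multiplier $\Lambda$, the two systems of [3] are

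$$Bd_0+DG(x)^*\Lambda_0=-\nabla f(x),\qquad \operatorname{sym}\big(\Lambda\,DG(x)d_0+\Lambda_0G(x)\big)=0, \tag{8}$$

$$Bd_1+DG(x)^*\Lambda_1=0,\qquad \operatorname{sym}\big(\Lambda\,DG(x)d_1+\Lambda_1G(x)\big)=-\Lambda . \tag{9}$$

They use the symmetrization of Alizadeh, Haeberly and Overton [1]. Let $g(x)=h(G(x))$. We choose

$$\Lambda=\frac w\mu SP,\qquad\text{where } S=-G(x),\quad P=P(G(x)),\quad w=\frac{\|\nabla f(x)\|}M\le1. \tag{10}$$

This matrix commutes with $G(x)$. Written in a common eigenbasis, the second equations of (8) and (9) become

$$\Lambda_0=w\,\mathcal Q\,DG(x)d_0,\qquad \Lambda_1=w\,\mathcal Q\,DG(x)d_1+\frac w\mu P,$$

with $\mathcal Q$ as in (6). Since $\nabla g(x)=DG(x)^*P$, the systems reduce to

$$Hd_0=-\nabla f(x),\qquad H(\mu d_1)=-w\nabla g(x),\qquad H=B+w\,DG(x)^*\mathcal Q\,DG(x). \tag{11}$$

As $H\succ0$, they are uniquely solvable. With the choice (10), the deflection $d_1$ of [3] is therefore a Newton-like direction for the single aggregated constraint $g$.

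To decrease both $f$ and $g$, we take the shortest convex combination of $d_0$ and $\mu d_1$ in the norm defined by $H$. This device is classical in methods of feasible directions, see [20]. Far from the boundary we take $\Lambda=0$.

### 3.1 The statement of the algorithm

**Algorithm 1**

**Parameters.** Tolerances $\varepsilon>0$ and $\delta\in(0,\tau]$ with $G(x^0)\preccurlyeq-\delta I$, a number $\kappa\ge1$, and

$$\omega=\frac\varepsilon{64\chi},\qquad \mu=\frac\delta{144\chi\ell},\qquad \sigma=\frac{\omega M}\mu,\qquad \eta=\frac{\omega\mu}{64\kappa M}. \tag{12}$$

**Initial data.** $x=x^0$ and $B\in\mathbb S^n$ with $\sigma I\preccurlyeq B\preccurlyeq\kappa\sigma I$.

**Step 1.** Search direction.

(i) If $\|\nabla f(x)\|\le\varepsilon$, stop with $\widehat\Lambda=0$.

(ii) If $g(x)<-3\mu$, set $d=-B^{-1}\nabla f(x)$ and $N=(d^\top Bd)^{1/2}$, and go to Step 2.

(iii) Solve (8) and (9) with the multiplier (10). Among the vectors

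$$d=\theta d_0+(1-\theta)\mu d_1,\qquad\theta\in[0,1],$$

choose one that minimizes $N=(d^\top Hd)^{1/2}$.

(iv) If $N^2\le\eta$, stop with

$$\widehat\Lambda=\frac{(1-\theta)w}{\theta}\,\widehat P\Big(\frac{DG(x)d}{1-\theta}\Big). \tag{13}$$

**Step 2.** Line search. Put $t_0=\min\{1,\mu/(3M\|d\|)\}$. Let $t$ be the largest of $t_0,t_0/2,t_0/4,\dots$ for which

$$f(x+td)\le f(x)-\tfrac12tN^2\quad\text{and}\quad g(x+td)\le-2\mu. \tag{14}$$

**Step 3.** Updates. Replace $x$ by $x+td$, choose any $B$ with $\sigma I\preccurlyeq B\preccurlyeq\kappa\sigma I$, and return to Step 1. □

The choice of $\theta$ is the minimization of a scalar quadratic. The matrix $B$ can be $\sigma I$ or a safeguarded quasi-Newton matrix. The constant $L$ is not used.

## 4 Global convergence and complexity

Assumptions 1 to 3 hold in this section. We first show that every step decreases $f$ by a fixed amount, and then that the stopping test certifies an approximate KKT point.

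By (2), $g(x^0)\le-\delta+\mu\ln m\le-2\mu$. The test (14) preserves this inequality, so $S\succcurlyeq2\mu I$ at every iterate. We write $E=DG(x)d$.

**Lemma 4** *The direction of Step 1 satisfies $\sigma\|d\|^2\le N^2$ and $d^\top\nabla f(x)\le-N^2$. In case (iii), also*

$$w\,d^\top\nabla g(x)\le-N^2,\qquad N^2=d^\top Bd+w\langle E,\mathcal QE\rangle .$$

*Whenever Step 2 is reached, $N^2\ge\eta$.*

*Proof* In case (ii), $d^\top\nabla f(x)=-N^2$ and $N^2\ge\omega^2/(\kappa\sigma)=64\eta$. In case (iii), $d$ is the point of least $H$-norm on the segment $[d_0,\mu d_1]$. Hence $d^\top Hd_0\ge N^2$ and $d^\top H(\mu d_1)\ge N^2$. The remaining assertions follow from (11), from $B\succcurlyeq\sigma I$ and from the test (iv). □

**Lemma 5** *All trial points of Step 2 belong to $\Omega^\circ$. Let $\bar t=1/(2+L/\sigma)$. The line search uses at most $2+\log_2(1/\bar t)$ trial points, and it decreases $f$ by at least $\bar t\eta/4$.*

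*Proof* For $t\le t_0$, as long as the segment $[x,x+td]$ lies in $\Omega$, we have

$$G(x+td)\preccurlyeq G(x)+\frac\mu3I\prec0 .$$

By continuity, the segment cannot leave $\Omega^\circ$.

We claim that (14) holds for $t\le\min\{t_0,\bar t\}$. By Assumption 2 and Lemma 4,

$$f(x+td)\le f(x)-tN^2+\frac{L}{2\sigma}t^2N^2\le f(x)-\frac12tN^2 .$$

In case (ii), $g(x+td)\le g(x)+\mu/3<-2\mu$. In case (iii), we use $G(x+td)\preccurlyeq-S+tE+\frac L2t^2\|d\|^2I$. Lemmas 2 and 4, together with $w\le1$, give

$$w\big(g(x+td)-g(x)\big)\le-tN^2+\Big(\frac32+\frac L{2\sigma}\Big)t^2N^2\le0 .$$

Since $w>0$, the claim follows. It gives the bound on the number of trials and shows that the accepted step is at least $\min\{t_0,\bar t/2\}$.

Finally, $\|d\|\le N/\sqrt\sigma$ and $\mu^2\sigma/M^2=64\kappa\eta$, so $t_0\ge\min\{1,\sqrt\eta/N\}$. As $N^2\ge\eta$, we have $t_0N^2\ge\eta$. Thus the accepted step satisfies $tN^2\ge\bar t\eta/2$. □

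**Proposition 1** *If the algorithm stops in Step 1(iv), then $1/(64\chi)\le\theta\le3/4$, and $x$ is an $(\varepsilon,\delta)$-KKT point with multiplier (13).*

*Proof* Put $\gamma=\|\nabla f(x)\|$, so that $\gamma>\varepsilon\ge\omega$, and let

$$v=-Hd=\theta\nabla f(x)+(1-\theta)w\nabla g(x).$$

By (7), $\|H\|\le\kappa\sigma+2wM^2/\mu\le3\kappa\gamma M/\mu$. If $\theta>3/4$, then $\|v\|\ge\gamma/2$, because $w\|\nabla g(x)\|\le\gamma$. This would give

$$N^2=v^\top H^{-1}v\ge\frac{\gamma\mu}{12\kappa M}>\eta .$$

Hence $\theta\le3/4$.

From $N^2\le\eta$ and Lemma 4 we obtain $\|E\|\le M\sqrt{\eta/\sigma}\le\mu/8$ and $\|Bd\|\le\sqrt{\kappa\sigma\eta}=\omega/8$. So Lemma 3 applies to $E/(1-\theta)$. It gives

$$\widetilde\Lambda:=(1-\theta)w\,\widehat P\Big(\frac E{1-\theta}\Big)=(1-\theta)wP+w\,\mathcal QE+\widetilde Y,$$

where $\widetilde\Lambda\succcurlyeq0$, $\widetilde Y\succcurlyeq0$ and

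$$\operatorname{tr}\widetilde Y\le\frac{w\langle E,\mathcal QE\rangle}{2\mu(1-\theta)}\le\frac{2\eta}\mu\le\frac\omega{32M}.$$

The equation $Hd=-v$ now yields

$$\|\theta\nabla f(x)+DG(x)^*\widetilde\Lambda\|=\|DG(x)^*\widetilde Y-Bd\|\le\omega. \tag{15}$$

Since $g(x)\ge-3\mu$, (2) gives $\langle P,S\rangle\le\ell\mu$. By Lemma 3,

$$\operatorname{tr}\widetilde\Lambda\ge\frac{(1-\theta)w}4\ge\frac\gamma{16M},\qquad \langle\widetilde\Lambda,S\rangle\le\frac94(1-\theta)w\,\ell\mu. \tag{16}$$

In particular, $\langle\widetilde\Lambda,S\rangle\le9\ell\mu\operatorname{tr}\widetilde\Lambda\le\frac\tau2\operatorname{tr}\widetilde\Lambda$.

Taking the inner product of $\widetilde\Lambda$ with the inequality in Assumption 3, we get

$$\tau\operatorname{tr}\widetilde\Lambda\le\langle\widetilde\Lambda,S\rangle+R\,\|DG(x)^*\widetilde\Lambda\|\le\frac\tau2\operatorname{tr}\widetilde\Lambda+R(\theta\gamma+\omega).$$

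Together with (16), this gives

$$\theta\ge\frac{\tau}{32MR}-\frac\omega\gamma\ge\frac1{64\chi}.$$

For $\widehat\Lambda=\widetilde\Lambda/\theta$, the two residuals in Definition 1 are then at most $64\chi\omega=\varepsilon$ and $144\chi\ell\mu=\delta$, by (15) and (16). □

**Theorem 1** *Let Assumptions 1 to 3 hold, and let $\varepsilon>0$, $0<\delta\le\tau$ and $G(x^0)\preccurlyeq-\delta I$. Algorithm 1 evaluates $f$, $G$ and their first derivatives only in $\Omega^\circ$, and decreases $f$ at every step. It stops with an $(\varepsilon,\delta)$-KKT point and its multiplier after*

$$O\left(\kappa\chi^2\Delta\Big(\frac L{\varepsilon^2}+\frac{M\ell}{\varepsilon\delta}\Big)\right)$$

*steps. Each search direction requires at most two linear systems, with a common matrix.*

*Proof* By Lemma 5, the number of steps is at most

$$\frac{4\Delta}{\bar t\eta}=256\,\kappa\Delta\Big(\frac L{\omega^2}+\frac{2M}{\omega\mu}\Big).$$

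Substituting (12) gives the bound. A stop in Step 1(i) clearly yields an $(\varepsilon,\delta)$-KKT point, and Proposition 1 covers the other case. □

## 5 The convex case

In this section, Assumption 3 is replaced by the following one.

**Assumption 4** The function $f$ is convex, and $G$ is convex for the order $\preccurlyeq$. The diameter of $\Omega$ is at most $D$, and $G(x^0)\preccurlyeq-\tau I$ with $\tau>0$. We put $\chi=1+MD/\tau$.

We use the accelerated proximal iteration of [9], [15], which also underlies [5]. Two difficulties arise. Its subproblems must be solved without Hessian stability, and its extrapolated points must remain feasible.

The method runs in stages. For a stage of accuracy $\xi\in(0,MD]$, take $\mu=\xi/\ell$ and define

$$\Gamma(x)=f(x)I_{m+1}+50\operatorname{diag}\big(0,\ \chi G(x)+\xi I_m\big),\qquad F(x)=h(\Gamma(x)).$$

The map $\Gamma$ is convex and satisfies the bounds of Assumption 2 with $\bar M=51\chi M$ and $\bar L=51\chi L$. For $y\in\Omega^\circ$, the model

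$$F_y(u)=h\big(\Gamma(y)+D\Gamma(y)(u-y)\big)$$

is convex and $\bar M$-Lipschitz on $\mathbb R^n$. Computing it requires the problem data only at $y$. By the monotonicity of $h$,

$$F_y(u)\le F(u)\le F_y(u)+\frac{\bar L}2\|u-y\|^2\qquad(u\in\Omega). \tag{17}$$

### 5.1 The statement of the algorithm

**Algorithm 2 (one stage)**

**Parameters.**

$$\Theta=\frac{\bar MD}\mu,\qquad k=\Big\lceil\max\Big\{\Theta^{2/3},\sqrt{2\bar LD^2/\xi}\Big\}\Big\rceil,\qquad \sigma=\frac{\xi k^2}{D^2},\qquad \beta=\frac{3\bar M}\mu .$$

Note that $k\ge4$, $\Theta^2\le k^3$ and $\sigma\ge2\bar L$.

**Initial data.** A point $x\in\Omega^\circ$, and $z=x$.

Perform Steps 1 to 3 exactly $6k$ times, and return the iterate $x$ with the least value of $F$.

**Step 1.** Feasible extrapolation. Set $y=x+(z-x)/k$. If $F_x(y)>F(x)+\xi$, make the correction

$$z:=z-\frac{k\xi}{2\bar M^2}\nabla F_x(y)$$

and repeat Step 1. Otherwise, evaluate the problem data at $y$.

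**Step 2.** Newton iterations on the model. Set $u=y$ and $t=\min\{1/\sigma,1/(9\beta\bar M)\}$. While $t<1/\sigma$ or $\|\nabla F_y(u)+\sigma(u-y)\|>\xi/D$:

(i) Put $\alpha=1/(9+9\beta\|u-y\|)$ and $t:=\min\{1/\sigma,(1+\alpha)t\}$.

(ii) Update $u$ by one Newton step for $tF_y(\cdot)+\frac12\|\cdot-y\|^2$.

**Step 3.** Updates. Set $z:=z-(k/\sigma)\nabla F_y(u)$ and $x:=u$. Evaluate the problem data at $x$. □

### 5.2 Convergence

**Lemma 6** *(a) There is $\hat x\in\Omega$ with $F(\hat x)\le f^*+2\xi$.*

*(b) Let $y\in\Omega^\circ$ and $U(u)=F_y(u)+\frac{\bar L}2\|u-y\|^2$. If $F(y)$ and $U(u)$ are both less than $f^*+50\xi$, then $u\in\Omega^\circ$ and $F(u)\le U(u)$.*

*Proof* (a) Let $x^*$ solve (1), and put $a=\xi/(\chi\tau)\le1$ and $\hat x=(1-a)x^*+ax^0$. By convexity, $\chi G(\hat x)+\xi I\preccurlyeq0$ and $f(\hat x)\le f^*+aMD\le f^*+\xi$. Since $\mu\ln(m+1)\le\xi$, the assertion follows from (2).

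(b) On $\Omega\setminus\Omega^\circ$ we have $F\ge\lambda_{\max}(\Gamma)\ge f^*+50\xi$. The convex function $U$ is below this level on $[y,u]$. A first point of this segment outside $\Omega^\circ$ would belong to $\Omega\setminus\Omega^\circ$ and contradict (17). □

The next lemma replaces Hessian stability. Inequality (5) is a compatibility condition in the sense of Nesterov and Nemirovskii [19], and it becomes self-concordance when a quadratic term is added.

**Lemma 7** *Step 2 terminates. If it returns $\bar u$, it uses $O\big((1+\beta\|\bar u-y\|)\ln k\big)$ Newton steps.*

*Proof* Let $\Phi_t(u)=\beta^2\big(tF_y(u)+\frac12\|u-y\|^2\big)$. For a direction $d$, put $a=\beta^2tD^2F_y(u)[d,d]$ and $c=\beta\|d\|$. By (5),

$$|D^3\Phi_t(u)[d,d,d]|\le ac\le(a+c^2)^{3/2}=(D^2\Phi_t(u)[d,d])^{3/2}.$$

Thus $\Phi_t$ is self-concordant for every $t>0$. Denote its decrement by $\nu_t$ and its minimizer by $u_t$.

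We show that $\nu_t(u)\le1/9$ whenever the loop condition is tested. Since $\nabla^2\Phi_t\succcurlyeq\beta^2I$, initially $\nu_t(y)\le\beta t\bar M\le1/9$. Suppose that $t$ is replaced by $t'=(1+\alpha')t$, with $0\le\alpha'\le\alpha$. The Hessian does not decrease, and

$$\nabla\Phi_{t'}(u)=(1+\alpha')\nabla\Phi_t(u)-\alpha'\beta^2(u-y).$$

Hence $\nu_{t'}(u)\le(1+\alpha)/9+\alpha\beta\|u-y\|\le2/9$. By (3), the Newton step reduces this to at most $4/49<1/9$.

By (3) again, $\|u-u_t\|\le1/(8\beta)$ at each test. The distance $\|u_t-y\|$ is nondecreasing in $t$, as one sees by comparing the minimizers of $F_y+\|\cdot-y\|^2/(2t)$ for two values of $t$. Therefore

$$\beta\|u-y\|\le\beta\|u_{1/\sigma}-y\|+\tfrac18$$

throughout. The parameter $t$ has to grow by a factor of at most $\max\{1,9\beta\bar M/\sigma\}$, and $9\beta\bar M/\sigma\le27\Theta^2/k^2\le27k$. So it reaches $1/\sigma$ in $O\big((1+\beta\|u_{1/\sigma}-y\|)\ln k\big)$ steps.

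For $t=1/\sigma$, inequality (4) gives $\|\nabla^2\Phi_t\|\le\beta^2(1+\bar M^2/(\mu\sigma))\le\beta^2(1+\Theta^2)$. Thus

$$\|\nabla F_y(u)+\sigma(u-y)\|\le\frac\sigma\beta\sqrt{1+\Theta^2}\;\nu_t(u)\le\frac\xi Dk^2\nu_t(u).$$

Each further Newton step at least halves $\nu_t$, so $O(\ln k)$ more steps suffice. Finally, $\|\bar u-u_{1/\sigma}\|\le1/(8\beta)$, which gives the stated form of the bound. □

**Proposition 2** *Suppose that the initial point of the stage satisfies $F(x)\le f^*+8\xi$. Then all evaluations of the problem data take place in $\Omega^\circ$, and the returned point satisfies $F(x)\le f^*+4\xi$. The stage uses $O(k)$ evaluations, $O(k)$ corrections and $O(k\ln k)$ Newton steps.*

*Proof* With $\hat x$ from Lemma 6, define

$$V=F(x)-f^*+\frac{\xi}{2D^2}\|z-\hat x\|^2 .$$

On $\Omega$ we have $F\ge f\ge f^*$. Initially $V\le17\xi/2$. We prove by induction that $x\in\Omega^\circ$, that corrections decrease $V$, and that each execution of Step 3 increases $V$ by at most $5\xi/(2k)$. Since Step 3 is executed $6k$ times, we may use $V\le24\xi$ in the induction.

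*Corrections.* Suppose that $F_x(y)>F(x)+\xi$, and let $v=\nabla F_x(y)$. By the convexity of $F_x$ and (17),

$$v^\top(y-x)\ge\xi,\qquad v^\top(y-\hat x)\ge F_x(y)-F(\hat x)\ge-\xi .$$

Since $z-y=(k-1)(y-x)$, we get $v^\top(z-\hat x)\ge(k-2)\xi\ge k\xi/2$. As $\|v\|\le\bar M$, the correction decreases $\|z-\hat x\|^2$ by at least $k^2\xi^2/(4\bar M^2)$. It therefore decreases $V$ by at least

$$\frac{k^2\xi^3}{8\bar M^2D^2}\ge\frac{k^2\xi}{8\Theta^2}\ge\frac\xi{8k}. \tag{18}$$

In particular, Step 1 terminates.

*Feasibility.* From $V\le24\xi$ we have $\|z-\hat x\|\le7D$, so $\|y-x\|\le8D/k$. On leaving Step 1,

$$F_x(y)+\frac{\bar L}2\|y-x\|^2\le F(x)+\xi+16\xi\le f^*+41\xi .$$

By Lemma 6, $y\in\Omega^\circ$ and $F(y)\le f^*+41\xi$.

Now let $u$ be the result of Step 2, $v=\nabla F_y(u)$ and $l(x')=F_y(u)+v^\top(x'-u)$. Then $l\le F_y\le F$ on $\Omega$. Completing the square and using the stopping test of Step 2,

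$$\begin{aligned}F_y(u)+\frac\sigma2\|u-y\|^2&=l(y)-\frac{\|v\|^2}{2\sigma}+\frac{\|v+\sigma(u-y)\|^2}{2\sigma}\\&\le l(y)-\frac{\|v\|^2}{2\sigma}+\frac\xi{2k}.\end{aligned} \tag{19}$$

The right hand side is at most $f^*+42\xi$. Since $\sigma\ge2\bar L$, Lemma 6 shows that $u\in\Omega^\circ$, and that the left hand side is at least $F(u)+\frac\sigma4\|u-y\|^2$.

*Progress.* Since $l$ is affine,

$$l(y)\le\Big(1-\frac1k\Big)F(x)+\frac1kF(\hat x)+\frac1kv^\top(z-\hat x).$$

The update of $z$ in Step 3 changes the last term of $V$ by $\|v\|^2/(2\sigma)-v^\top(z-\hat x)/k$. Combining these facts with (19) and $F(\hat x)\le f^*+2\xi$, the new value $V^+$ satisfies

$$V^++\frac\sigma4\|u-y\|^2+\frac{F(x)-f^*}k\le V+\frac{5\xi}{2k}. \tag{20}$$

This completes the induction.

*Counting.* Let $J$ be the total number of corrections, and let $x_i,y_i,u_i$ be the points appearing in (20) at the $i$th pass. Summing (18) and (20),

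$$\frac{J\xi}{8k}+\frac\sigma4\sum_{i=1}^{6k}\|u_i-y_i\|^2+\frac1k\sum_{i=1}^{6k}\big(F(x_i)-f^*\big)\le24\xi .$$

Hence $J\le192k$ and $\min_iF(x_i)\le f^*+4\xi$. By the Cauchy-Schwarz inequality,

$$\beta\sum_{i=1}^{6k}\|u_i-y_i\|\le\beta\sqrt{\frac{6k\cdot96\xi}\sigma}=\frac{72\Theta}{\sqrt k}\le72k .$$

Lemma 7 now bounds the number of Newton steps by $O(k\ln k)$. □

**Theorem 2** *Let Assumptions 1, 2 and 4 hold with known constants, and let $0<\varepsilon\le MD$. Put*

$$k_*=\Big(\frac{\chi MD\ell}\varepsilon\Big)^{2/3}+\Big(\frac{\chi LD^2}\varepsilon\Big)^{1/2}.$$

*A point $x\in\Omega^\circ$ with $f(x)\le f^*+\varepsilon$ can be computed with $O(k_*\ln k_*)$ linear systems of order $n$ and spectral decompositions of order $m+1$. The method uses $O(k_*)$ evaluations of $f$, $G$ and their first derivatives, all in $\Omega^\circ$.*

*Proof* Run Algorithm 2 with $\xi=MD,\ MD/2,\ MD/4,\dots$. Start the first stage at $x^0$ and each later stage at the preceding result. Stop after the first stage with $4\xi\le\varepsilon$.

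For $\xi=MD$ we have $\chi G(x^0)+\xi I\preccurlyeq0$, so $F(x^0)\le f(x^0)+\xi\le f^*+2\xi$. Halving $\xi$ does not increase $F$, because neither $\Gamma$ nor $\mu$ increases. Thus the conclusion of Proposition 2 for one stage implies its hypothesis for the next.

The final point satisfies $f(x)\le F(x)\le f^*+\varepsilon$. The last value of $\xi$ exceeds $\varepsilon/8$. Summing two geometric series shows that the values of $k$ add up to $O(k_*)$. □

## 6 Applications

### 6.1 Eigenvalue minimization

**Corollary 1** *Let $A_0\in\mathbb S^m$, and let $\mathcal A:\mathbb R^n\to\mathbb S^m$ be linear with $\|\mathcal Ad\|\le M\|d\|$. For $0<\varepsilon\le Mr$, the function $\lambda_{\max}(A_0+\mathcal Ad)$ can be minimized over $\|d\|\le r$ to accuracy $\varepsilon$ with $O(q\ln q)$ linear systems, where $q=(Mr\ell/\varepsilon)^{2/3}$.*

*Proof* Minimize $M\zeta$ in the variables $(d,\zeta)$, subject to

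$$\operatorname{diag}\Big(A_0+\mathcal Ad-(\lambda_{\max}(A_0)+M\zeta)I,\ \ \frac Mr(\|d\|^2-r^2),\ \ M(\zeta-2r)\Big)\preccurlyeq0 .$$

Feasible points satisfy $\|d\|\le r$ and $-r\le\zeta\le2r$. Assumption 2 holds with the constants $2M$ and $2M/r$. Assumption 4 holds with initial point $(0,r)$, $D=4r$ and $\tau=Mr$. Now apply Theorem 2. □

In large dimension, deterministic methods that access $\mathcal A$ only through products with $\mathcal A$ and $\mathcal A^*$ need a number of products of order $Mr/\varepsilon$. This is already true for minimizing the residual norm of a linear equation [16], which is a special case. The improved exponent thus depends on solving linear systems.

**Corollary 2** *Let $\mathcal A$ be injective and $0<\varepsilon\le1$. The spectral norm $\|A_0+\mathcal Ax\|$ can be minimized over $\mathbb R^n$ within a factor $1+\varepsilon$ with $O(\ell q\ln q)$ linear systems, where $q=m^{1/3}(\ell/\varepsilon)^{2/3}$.*

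*Proof* After one factorization of $\mathcal A^*\mathcal A$ and an affine change of variables, we may assume that $\|x\|=\|\mathcal Ax\|_F$ and that $A_0$ is orthogonal to the range of $\mathcal A$. Then $M=1$ is admissible, and the case $A_0=0$ is trivial. Let $x^*$ be a minimizer, with value $v^*$. Both $\|x^*\|$ and $\|A_0\|$ are at most $\|A_0+\mathcal Ax^*\|_F\le\sqrt m\,v^*$.

Hence one of the first $O(\ell)$ numbers $v=2^{-j}\|A_0\|$, $j\ge0$, lies in $[v^*,2v^*]$. For each of these numbers, apply Corollary 1 to $\operatorname{diag}(A_0+\mathcal Ax,-A_0-\mathcal Ax)$, with radius $\sqrt m\,v$ and accuracy $\varepsilon v/2$. Keep the best result. □

### 6.2 Nonconvex problems without a constraint qualification

For $\delta$ of order $\varepsilon^2$, the bound of Theorem 1 is of order $\varepsilon^{-3}$. If several systems are allowed for each direction, Corollary 1 lowers the exponent to $8/3$, for Fritz John points and without Assumption 3. The outer iteration is that of Topkis and Veinott [24].

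**Corollary 3** *Let Assumptions 1 and 2 hold with known $M$ and $L$. Let $0<\varepsilon\le M$ and $q=(M\ell/\varepsilon)^{2/3}$. A strictly feasible descent method reaches an $(\varepsilon,\varepsilon^2/(2L))$-Fritz John point with at most $1+8L\Delta/\varepsilon^2$ evaluations, each followed by $O(q\ln q)$ linear systems.*

*Proof* Put $r=\varepsilon/(2L)$. At $x\in\Omega^\circ$, use Corollary 1 to minimize

$$\psi(d)=\lambda_{\max}\big(\operatorname{diag}(d^\top\nabla f(x),\ G(x)+DG(x)d)\big)$$

over $\|d\|\le r$, to accuracy $\varepsilon r/2$.

Suppose the result satisfies $\psi(d)\le-\varepsilon r/2$. For $t\in[0,1]$, as long as $[x,x+td]\subset\Omega$,

$$G(x+td)\preccurlyeq(1-t)G(x)-\frac{t\varepsilon r}4I\prec0 .$$

So $x+d\in\Omega^\circ$, and $f(x+d)\le f(x)-\varepsilon r/4$. We move to $x+d$. This happens at most $8L\Delta/\varepsilon^2$ times.

Otherwise we stop, and the minimum of $\psi$ exceeds $-\varepsilon r$. By the minimax theorem, there exist $\alpha\ge0$ and $\widehat\Lambda\succcurlyeq0$, with $\alpha+\operatorname{tr}\widehat\Lambda=1$, such that

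$$\langle\widehat\Lambda,-G(x)\rangle+r\,\|\alpha\nabla f(x)+DG(x)^*\widehat\Lambda\|\le\varepsilon r .$$

Both terms on the left are nonnegative, which proves the result. □

### 6.3 Structures with many loading cases

Consider the minimum volume truss problem of [3], with box constraints on the bar volumes. If $\mathsf K$ and $\mathsf M$ are the stiffness and mass matrices, its eigenvalue and compliance constraints can be written as

$$\underline\lambda\,\mathsf M(x)-\mathsf K(x)\preccurlyeq0,\qquad pp^\top-\bar\gamma\,\mathsf K(x)\preccurlyeq0\quad(p\in\mathcal P).$$

The spectral norm of a block diagonal matrix is the largest norm of a block, and the derivatives of these blocks do not involve $p$. Thus $M$, $L$ and $D$ can be chosen independently of the set of loads $\mathcal P$.

Suppose that a known design satisfies all constraints with margin $\tau$ for every load in some set. For each finite subset $\mathcal P$, the bound of Theorem 2 then depends on the number of loading cases only through its logarithm. The same holds for Theorem 1 when nodal coordinates are design variables, provided that Assumptions 1 to 3 hold uniformly in $\mathcal P$ and the initial margin is uniform. Refining the structure itself may change the constants.

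## 7 Conclusions

With a suitable commuting multiplier, the two linear systems of the feasible direction algorithm attain the optimal order $\varepsilon^{-2}$ for approximate KKT points under a uniform Robinson condition. For convex problems with a bounded feasible set and a known strictly feasible point, an accelerated method needs about $\varepsilon^{-2/3}$ linear systems. In both cases all evaluations are strictly feasible, and for fixed problem constants the size enters the count only through $\ln m$.

These are worst case results. We have not optimized the constants or tested the algorithms numerically, and we make no claim about superlinear local convergence. For linear problems at very high accuracy, the path following bound remains better.
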